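# The Price of Memorylessness in Adversarially-Robust TD Learning: Tight Error Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference (TD) learning keeps one parameter vector and updates it from one transition at a time. Maity and Mitra (2025a) showed how to protect it against an adversary who corrupts each reward with probability $\epsilon$, at the cost of an $O(\epsilon)$ floor in the mean-square error. Their algorithm stores the whole trajectory, and their floor grows with the range of the rewards, whereas their lower bound involves only the noise level. We determine how far these two shortcomings can be removed together. For long horizons and wide reward ranges, the best floor of a memoryless update rule has order $\epsilon^{2/3}$ with one feature. With six or more features, the best floor of a coordinate-free memoryless rule has order $\epsilon^{1/2}$. The bounds match jointly in the corruption probability, discount factor, noise level, reward range and feature conditioning. Two auxiliary vectors restore the order $\epsilon$, so the loss is due to the form of the update.

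## 1 Introduction

Much of the appeal of TD learning (Sutton, 1988) lies in its form. It is a stochastic approximation scheme that remembers nothing except its current estimate. In robust estimation of a location parameter, this form is no obstacle: one passes each residual through a bounded score function (Huber, 1964; Martin and Masreliez, 1975). It is natural to expect the same for policy evaluation.

Maity and Mitra (2025a) studied linear TD learning along a Markov trajectory with Huber-contaminated rewards. Their algorithm, `Robust-TD`, has mean-square error
$$\tilde O(1/T)+O\big(\epsilon K\max\{1,\bar r,\rho\}^2H^2/\omega^2\big).$$
Here $K$ is the number of features, $H=1/(1-\gamma)$ is the horizon, and $\omega$ is the smallest eigenvalue of the feature covariance. The mean rewards are bounded by $\bar r$ and their variances by $\rho^2$. They also proved a lower bound of $\Omega(\epsilon\rho^2H^2)$.

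**Motivation.** Two improvements suggest themselves. First, `Robust-TD` recomputes a median of means from all past data at every step, and one would prefer an update of the same form as TD. Second, its floor grows with $\bar r$ even when there is almost no noise, and one would prefer a floor that scales with the noise, as the lower bound does. This leads to our question.

*How small can the corruption floor be if, like TD, the algorithm remembers only its current estimate?*

**Our Contributions.** Let $\sigma$ be the noise level of the TD error at the fixed point, defined in Section 2. For small $\epsilon$ and an unrestricted reward range, our results are as follows.

| Algorithms | Order of the optimal floor, in units of $\sigma^2H^2/\omega$ |
|---|---|
| Unrestricted | $\epsilon$ |
| Memoryless, $K=1$ | $\min\{\epsilon^{2/3},\ \epsilon\sqrt H\}$ |
| Memoryless and coordinate-free, $K\ge6$ | $\min\{\epsilon^{1/2},\ \epsilon H\}$ |

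- **Lower Bounds.** Theorem 2, our main result, gives the lower bounds in the last two rows for every reward range. The update may be a general nonlinear function of the iterate, the two feature vectors and the reward.
- **Optimal Memoryless Rules.** Theorem 1 gives matching rules. When the reward range is wide, they combine a clipped TD step with a large residual-gradient correction.
- **Separation.** Theorem 3 attains the first row with $O(K)$ memory and no bound on the rewards.

**Related Work.** The closest work is Maity and Mitra (2025a), whose model we use. Their later papers (2025b, 2026) treat tabular Q-learning, and the latter attains the optimal floor for reward corruption. All of these algorithms store or batch rewards.

Cayci and Eryilmaz (2023) handle heavy tails, without an adversary, using a projection and a growing truncation radius. Patterson, Liao and White (2023) minimize a Huber Bellman error with an auxiliary estimator. Chelu et al. (2022) show that reweighting transitions can destabilize on-policy TD, which is related to the mechanism behind our lower bound.

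In contaminated regression, Chen et al. (2020) prove that convex surrogate losses are suboptimal for badly behaved covariates. Our obstruction is different. It holds for bounded, well-conditioned features and nonconvex rules, and it disappears when $\gamma$ stays away from one. To our knowledge, no earlier work separates memoryless TD rules from general algorithms under contamination.

## 2 Model and Problem Formulation

**The Policy Evaluation Problem.** A fixed policy induces a finite, irreducible, aperiodic Markov chain $(s_t)$, started from its stationary distribution $\pi$. In state $s$, a reward with mean $R(s)$ is drawn independently of everything else.

The features $\phi_t=\phi(s_t)\in\mathbb R^K$ have norm at most one. Put $x_t=\phi_t-\gamma\phi_{t+1}$, and write $(\phi,\phi',x,r)$ for a stationary transition. Let $\Sigma=\mathbb E[\phi\phi^\top]$ and $\|e\|_\Sigma^2=e^\top\Sigma e$. The TD fixed point $\theta^*$ is the unique solution of
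$$\mathbb E[\phi\,\xi]=0,\qquad \xi=r-x^\top\theta^*.$$
We consider all instances satisfying
$$\Sigma\succeq\omega I,\qquad |R(s)|\le\bar r,\qquad \mathbb E[\xi^2\mid s,s']\le\sigma^2, \tag{1}$$
where $0<\sigma\le\bar r\le\infty$. The value function need not lie in the span of the features.

Under (1), the reward variance is at most $\sigma^2$. For the one-state instances in the lower bound of Maity and Mitra (2025a), one can take $\sigma=\rho$. In general, $\sigma$ also includes transition noise and approximation error.

**Corrupted Rewards.** At each step, independently with probability $\epsilon\in(0,1/2)$, an adversary replaces the reward by a value of its choice. This value may depend on the instance, the past and the current transition. The learner observes $(\phi_t,\phi_{t+1},\tilde r_t)$ and knows $\epsilon,\gamma,\omega,\sigma,\bar r$.

**Memoryless Rules.** A *memoryless rule* is a recursion
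$$\theta_0=0,\qquad \theta_{t+1}=\theta_t+\alpha\,G(\theta_t,\phi_t,\phi_{t+1},\tilde r_t).$$
For each fixed observation, we require $G$ to be locally Lipschitz in $\theta$ with at most linear growth. The rule is *coordinate-free* if
$$G(U\theta,U\phi,U\phi',r)=U\,G(\theta,\phi,\phi',r)$$
for every orthogonal matrix $U$. Examples include TD(0), the residual algorithms of Baird (1995), and their variants that clip the reward, the TD error or the norm of the update.

**The Error Floor.** Run an algorithm for $T$ steps with $\alpha=\tau/T$. Its *floor* is
$$\sup_{\text{instances, attacks}}\ \limsup_{\tau\to\infty}\ \limsup_{T\to\infty}\ \mathbb E\|\theta_T-\theta^*\|^2 .$$
A constant-step guarantee of the usual form $O(e^{-c\alpha T})+\tilde O(\alpha)+\Delta^2$ gives a floor of at most $\Delta^2$. The analysis of `Robust-TD` has this form. We ask:

- Q1. *What is the smallest floor of a memoryless rule?*
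- Q2. *Can a small amount of auxiliary state do better?*

**Technical Challenges.** In least-squares regression, every noiseless sample pulls the iterate toward the solution. In TD learning, many transitions push it away. Stability comes from a cancellation along the stationary trajectory (Tsitsiklis and Van Roy, 1997), and a nonlinear score breaks this cancellation. A rule can repair it by also moving along $\phi-\gamma\phi'$, but the adversary can exploit that component. The lower bound must account for every way of balancing these effects, at every scale of the TD error.

## 3 Robust TD Learning Algorithms

Let $[y]_c$ be the projection of $y$ onto $[-c,c]$. Define
$$\zeta_c(y)=\operatorname{sgn}(y)\,(1-c/|y|)_+,\qquad \zeta_c(0)=0,$$
so that $y-[y]_c=|y|\,\zeta_c(y)$. Write $\delta=\tilde r-x^\top\theta$ for the observed TD error and set $c=\sigma/\sqrt\epsilon$. The following three rules are coordinate-free.

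- **Rule R (narrow reward range).** For $\bar r<\infty$, use ordinary reward clipping:
$$G=\big([\tilde r]_{\bar r+c}-x^\top\theta\big)\phi .$$

- **Rule A (any $K$).** With $M=6cH$ and $\lambda=200\min\{\sqrt\epsilon H,\epsilon H^2\}$, let
$$G=[\delta]_c\,\phi+\big(\lambda[\delta]_c+2M\zeta_c(\delta)\big)x .$$
Mixing the directions $\phi$ and $x$ is due to Baird (1995). Here the $\zeta_c$ term repairs the cancellation lost to clipping, and the $\lambda$ term limits the adversary's use of that repair.

- **Rule B ($K=1$).** First replace $\phi$ by $\phi/\sqrt\omega$ and $\theta$ by $\sqrt\omega\,\theta$. With $J=\min\{\sqrt H,\epsilon^{-1/3}\}$, $\lambda_1=H/J^2-1$ and $c_1=\sigma/\sqrt{\epsilon J}$, let
$$G=(\phi+\lambda_1x)\,[\delta]_{c_1(|\phi|+12H|x|)} .$$

Our last algorithm, `Centered-TD`, has auxiliary state. It keeps Maity and Mitra's idea of estimating $\bar b=\mathbb E[\phi r]$ separately, and uses a second iterate $w_t$ to choose where to clip. Starting from $w_0=\hat b_0=\theta_0=0$, it computes
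$$\begin{aligned}
d_t&=\tilde r_t-x_t^\top w_t, & \hat r_t&=x_t^\top w_t+[d_t]_{4c},\\
w_{t+1}&=w_t+\alpha\big(\sqrt\epsilon\,[d_t]_c+c\,\zeta_c(d_t)\big)x_t, & \hat b_{t+1}&=\frac{t\hat b_t+\phi_t\hat r_t}{t+1},\\
\theta_{t+1}&=\theta_t+\alpha\big(\hat b_t-\phi_tx_t^\top\theta_t\big).
\end{aligned}$$

## 4 Main Results

Define $\epsilon_1=\min\{\epsilon^{2/3},\epsilon\sqrt H\}$ and $\epsilon_K=\min\{\epsilon^{1/2},\epsilon H\}$ for $K\ge2$. Let
$$\mathcal E_K=\frac{H^2}{\omega}\Big(\epsilon\sigma^2+\min\{\epsilon^2\bar r^2,\ \epsilon_K\sigma^2\}\Big).$$
Below, $C$ and $c_0$ are positive universal constants. Constants hidden in $O(1/T)$ may depend on $\tau$, the problem parameters and the instance, but not on the attack.

**Theorem 1 (Performance of Memoryless Rules).** *Suppose $\epsilon\le\omega/200$. One of Rules R, A and B, chosen from the known parameters, has the following property. For every instance there is a $\tau_0$ such that, for every $\tau\ge\tau_0$ and every attack,*
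$$\mathbb E\|\theta_T-\theta^*\|^2\le C\,\mathcal E_K+O(1/T).$$

**Theorem 2 (Lower Bound).** *Suppose $\omega\le1/(4K)$.*

1. *If $K=1$, every memoryless rule has floor at least $c_0\mathcal E_1$.*
2. *If $K\ge6$, every coordinate-free memoryless rule has floor at least $c_0\mathcal E_K$.*

*Both statements hold even if the attack distribution depends only on the current state.*

**Theorem 3 (Performance of `Centered-TD`).** *Suppose $\epsilon\le\omega/200$. For every $K$ and every instance there is a $\tau_0$ such that, for every $\tau\ge\tau_0$ and every attack, `Centered-TD` satisfies*
$$\mathbb E\|\theta_T-\theta^*\|^2\le 288\,\frac{\epsilon\sigma^2H^2}{\omega}+O(1/T).$$

**Discussion.** Theorem 3 matches the lower bound for arbitrary estimators in Step 2 of Appendix C. Where all three theorems apply, the ratio between the memoryless and unrestricted floors therefore has order
$$1+\min\Big\{\frac{\epsilon\bar r^2}{\sigma^2},\ \epsilon^{-1/3},\ \sqrt H\Big\}\quad(K=1),\qquad
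1+\min\Big\{\frac{\epsilon\bar r^2}{\sigma^2},\ \epsilon^{-1/2},\ H\Big\}\quad(K\ge6).$$
Memorylessness costs only a constant if the horizon is bounded or $\bar r\lesssim\sigma/\sqrt\epsilon$. In general the cost is unbounded. Thus either improvement proposed in Section 1 is possible alone, but within these classes of rules the two cannot be combined.

The hard instances keep the entire limiting trajectory away from $\theta^*$, so averaging the iterates does not help.

The obstruction also extends partly to rules that are not coordinate-free. For $K\ge6$ and any rule continuous in the features, the mean update fails to point toward $\theta^*$ on some instance at squared distance $\Omega(\mathcal E_K)$. See the remark ending Appendix C. A drift argument for $\|\theta-\theta^*\|^2$, as in Bhandari, Russo and Singal (2018), cannot give a better floor for such a rule.

**Proof Sketch for Theorem 2.** On our instances with $K\ge6$, a coordinate-free rule is described at $\theta=0$ by two scalar scores. The score $\psi$ multiplies $\phi+\phi'$, and the score $\chi$ multiplies $\phi-\phi'$. We test them on three families.

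1. A single loop shows that $\psi$ must eventually flatten, or the adversary controls the update.
2. A noiseless cycle with rewards $-y$ and $2y$ shows that $\psi$ can flatten at scale $y$ only if $\chi$ is large there.
3. A two-cycle shows that the adversary can exploit a large $\chi$.

Summing the permitted flattening over dyadic scales gives a contradiction. For $K=1$, a direct comparison of two graphs with the same features suffices.

## 5 Conclusion and Future Work

We found the order of the corruption floor for memoryless TD rules with one feature, and for coordinate-free ones with at least six features. In both cases, bootstrapping changes the exponent of $\epsilon$, and two auxiliary vectors undo the change.

We have not determined the floor for $2\le K\le5$, or for rules in several dimensions that are not coordinate-free. Some of our hard instances have approximation error, so the realizable case is also open. We have not optimized the constants in the $O(1/T)$ terms.

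## Appendix A: Useful Results

For $e\in\mathbb R^K$, let $u=\phi^\top e$, $u'=\phi'^\top e$ and $z=x^\top e=u-\gamma u'$. Stationarity and Cauchy–Schwarz give
$$\mathbb E[uz]=\tfrac12(1-\gamma^2)\mathbb Eu^2+\tfrac12\mathbb Ez^2,\qquad \mathbb E[uz]\ge\mathbb Eu^2/H. \tag{2}$$
We also use $(|y|-b)_+\le y^2/(4b)$ for $b>0$.

The first lemma is the standard finite-horizon averaging theorem (Benveniste et al., 1990; Kushner and Yin, 2003, Chapter 8).

**Lemma 1 (Averaging).** *Let $(Y_t)$ be a stationary, finite, irreducible Markov chain. Let each $g(\cdot,y)$ be locally Lipschitz with at most linear growth, and put $h(\theta)=\mathbb E\,g(\theta,Y_0)$. Let $\vartheta$ solve $\dot\vartheta=h(\vartheta)$ with $\vartheta(0)=0$. If $\theta_0=0$ and $\theta_{t+1}=\theta_t+(\tau/T)g(\theta_t,Y_t)$, then $\max_{t\le T}\|\theta_t-\vartheta(\tau t/T)\|\to0$ in probability as $T\to\infty$.*

The second lemma uses the Poisson-equation technique of Benveniste et al. (1990). Let $X_t=(s_t,s_{t+1})$. Let $\mathcal F_t$ be the history that includes $X_t$ but not the reward at time $t$.

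**Lemma 2 (From Drift to Floor).** *Fix $\tau$ and let $\alpha=\tau/T$. Let $e_{t+1}=e_t+\alpha g_t$, where $e_t$ is $\mathcal F_t$-measurable and $e_t,g_t$ are bounded uniformly in $t\le T$ and $T$. Suppose that, for deterministic $t_1$ and all $t_1\le t<T$,*
$$\mathbb E[\langle e_t,g_t\rangle\mid\mathcal F_t]\le F(e_t,X_t)+\eta_t .$$
*Here $F$ is locally Lipschitz in $e$, and $\eta_t\ge0$ satisfies $\max_t\mathbb E\eta_t^2=O(1/T)$. Suppose also that, for some $\Delta,\beta>0$,*
$$\bar F(e):=\mathbb EF(e,X_0)\le-\beta\ \text{ whenever }\|e\|\ge\Delta,\qquad \|e_{t_1}\|^2\le2\beta\alpha(T-t_1).$$
*Then $\mathbb E\|e_T\|^2\le2\Delta^2+O(1/T)$.*

*Proof.* Put
$$D_t=\langle e_t,g_t\rangle-\mathbb E[\langle e_t,g_t\rangle\mid\mathcal F_t]+F(e_t,X_t)-\bar F(e_t).$$
Expanding squares gives, for $t_1\le s\le T$,
$$\|e_T\|^2\le\|e_s\|^2+2\alpha\sum_{t=s}^{T-1}\bar F(e_t)+R_T,$$
where
$$R_T=2\alpha\max_{s\ge t_1}\Big|\sum_{t=s}^{T-1}D_t\Big|+2\alpha\sum_{t=t_1}^{T-1}\eta_t+O(\alpha).$$

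Let $Q$ be the kernel of $(X_t)$. The equation $\hat F-Q\hat F=F-\bar F$ has a solution $\hat F(e,\cdot)$ that is a fixed linear image of $F(e,\cdot)$, and is therefore locally Lipschitz in $e$. Hence
$$F(e_t,X_t)-\bar F(e_t)=\big[\hat F(e_t,X_t)-\hat F(e_{t+1},X_{t+1})\big]+\big[\hat F(e_t,X_{t+1})-Q\hat F(e_t,X_t)\big]+O(\alpha).$$
So $D_t$ is the sum of a telescoping term, a bounded martingale difference and an $O(\alpha)$ term. Doob's inequality gives $\mathbb ER_T^2=O(1/T)$.

Take $s$ to be the last time in $[t_1,T]$ with $\|e_s\|<\Delta$, or $s=t_1$ if there is none. In both cases $\|e_T\|^2\le\Delta^2+R_T+O(\alpha)$. Finally, $R_T\le\Delta^2+R_T^2/(4\Delta^2)$. ∎

## Appendix B: Performance of Memoryless Rules: Proof of Theorem 1

Let $e=\theta-\theta^*$. For each rule, define the worst-case drift
$$F(e,X)=(1-\epsilon)\,\mathbb E[\langle e,G(\theta,\phi,\phi',r)\rangle\mid X]+\epsilon\sup_y\langle e,G(\theta,\phi,\phi',y)\rangle .$$
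Each rule is Lipschitz in $\theta$ and has linear growth, uniformly in the reward. So $F$ is locally Lipschitz, and the iterates are bounded for fixed $\tau$. By Lemma 2 with $t_1=0$, it suffices to find a radius $\Delta$ beyond which $\bar F$ is at most a negative constant.

**Step 1: Rule R.** Whatever the attack, the conditional mean of the clipped reward differs from $R(s)$ by at most
$$\frac{\sigma^2}{4c}+\epsilon(2\bar r+c)\le b:=2\sqrt\epsilon\,\sigma+2\epsilon\bar r .$$
By (2), $\bar F(e)\le-\|e\|_\Sigma^2/H+b\|e\|_\Sigma$. We can take $\Delta=2bH/\sqrt\omega$.

**Step 2: Rule A on one transition.** Use $u,u',z$ from Appendix A and put $v=[u]_M$. On a clean step, $\delta=\xi-z$ and
$$\langle e,G\rangle=v\delta+(u-v)[\delta]_c+\lambda z[\delta]_c+\zeta_c(\delta)\big(2Mz-v|\delta|\big).$$
The first three terms satisfy
$$v\delta=u\xi-(u-v)\xi-vz,\qquad (u-v)[\delta]_c\le c|u-v|,\qquad z[\delta]_c\le-z[z]_c+|\xi||z| .$$

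For the last term, suppose first that $|\xi|\le c/2$. If $\zeta_c(\delta)\ne0$, then $|\delta|>c$, and so $z\operatorname{sgn}(\delta)\le-|\delta|/2$. Since $|v|\le M$, the term is nonpositive. If $|\xi|>c/2$, the term is at most $3M|z|+|v||\xi|$. Given $X$, we have
$$\mathbb P(|\xi|>c/2)\le4\epsilon,\qquad \mathbb E\big[|\xi|\mathbf 1\{|\xi|>c/2\}\big]\le2\epsilon c .$$
The conditional mean of the last term is thus at most $12\epsilon M|z|+2\epsilon c|v|$.

On a corrupted step, $\langle e,G\rangle\le c|u|+(\lambda c+2M)|z|$. Using $\mathbb E[u\xi]=0$ and $\epsilon/(1-\epsilon)\le2\epsilon$, we obtain
$$\frac{\bar F(e)}{1-\epsilon}\le\mathbb E\big[-vz+3c|u-v|+4\epsilon c|v|+B|z|-\lambda z[z]_c\big], \tag{3}$$
where $B=2\lambda\sigma+16\epsilon M$. Since $200\epsilon H\le\lambda\le200\sqrt\epsilon H$, we have $B\le\lambda c$ and $B\le500\sqrt\epsilon H\sigma$.

**Step 3: Restoring the cancellation.** Let $W(u)=v^2/2+M|u-v|$ be the Huber function, so $W'(u)=v$. Let $\iota=\mathbf 1\{\|e\|\le M\}$. The function $W$ is convex, and is quadratic on $[-M,M]$. Therefore
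$$-vz\le W(\gamma u')-W(u)-\iota z^2/2\le\gamma W(u')-W(u)-\iota z^2/2 .$$
The choice $M=6cH$ gives
$$3c|u-v|+4\epsilon c|v|\le\frac{W(u)}{2H}+16\epsilon\sigma^2H .$$
Because $B\le\lambda c$, we also have $B|z|-\lambda z[z]_c-\iota z^2/2\le B^2/(4\lambda+2\iota)$. Finally, $W(u)/u^2$ is nonincreasing in $|u|$ and $|u|\le\|e\|$, so $\mathbb EW(u)\ge\omega W(\|e\|)$. Substituting in (3) and using stationarity,
$$\frac{\bar F(e)}{1-\epsilon}\le-\frac{\omega\min\{\|e\|,M\}^2}{4H}+16\epsilon\sigma^2H+\frac{B^2}{4\lambda+2\iota}.$$

If $\|e\|>M$, the first term equals $-9\omega\sigma^2H/\epsilon\le-1800\sigma^2H$, while the other two sum to at most $314\sigma^2H$. If $\|e\|\le M$, the other two sum to at most $C\lambda\sigma^2$, because $\epsilon H^2\le\lambda(1+\lambda)$. We can therefore take
$$\Delta^2=C\,\frac{\sigma^2H^2}{\omega}\min\{\sqrt\epsilon,\epsilon H\}.$$

**Step 4: Rule B.** Work in the rescaled units, so that $a^2:=\mathbb E\phi^2\ge1$. Put
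$$b^2=\mathbb Ex^2,\qquad p=\phi+\lambda_1x,\qquad \Lambda=\mathbb E[px],\qquad \nu=\sigma\sqrt{\epsilon J}.$$
By (2), $2\Lambda\ge a^2/H+(1+\lambda_1)b^2$. Hence
$$a^2\le2H\Lambda,\qquad ab\le J\Lambda,\qquad \lambda_1b^2\le2\Lambda .$$
The parameters satisfy $\lambda_1\le H$, $\lambda_1J\le H\sqrt{\epsilon J}\le H$ and $c_1\ge\sigma$. By symmetry, assume $e>0$.

Corrupted steps contribute at most
$$\epsilon c_1\mathbb E\big[|p|(|\phi|+12H|x|)\big]\le\epsilon c_1(2H+13HJ+24H)\Lambda\le39H\nu\Lambda$$
to $\bar F(e)/e$.

For clean steps, write $\hat\delta$ for the clipped TD error. If $e\le12c_1H$, then $|\hat\delta-\delta|\le(|\xi|-c_1|\phi|)_+$. Using $\mathbb E[\phi\xi]=0$ and $a\ge1$,
$$\mathbb E[p\hat\delta]\le-e\Lambda+\frac{\sigma^2}{4c_1}+2\lambda_1\sigma b\le-(e-3H\nu)\Lambda .$$
If $e>12c_1H$, then $|\hat\delta+12c_1Hx|\le c_1|\phi|+|\xi|$, and so
$$\mathbb E[p\hat\delta]\le-12c_1H\Lambda+2c_1a(a+\lambda_1b)\le-6c_1H\Lambda .$$
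Since $\nu/c_1=\epsilon J\le1/30$, the drift is uniformly negative for $e\ge50H\nu$. In the original units, $\Delta^2=2500\,\epsilon_1\sigma^2H^2/\omega$.

Choosing the applicable rule with the smallest $\Delta$ proves the theorem. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2

Rescaling rewards and parameters by a common factor, we may assume $\sigma=5$.

**Step 1: Construction of the instances.** A *template* consists of:

- a finite, strongly connected directed multigraph, with positive edge masses such that inflow equals outflow at each vertex;
- a number $L>0$ and a *level* in $[L,2L]$ at each vertex;
- a finitely supported reward distribution and attack distribution on each edge.

For an edge, let $V$ and $V'$ be the levels of its tail and head, and put $z=V-\gamma V'$. Expectations use the normalized edge masses. We require
$$\mathbb E[V(r-z)]=0,\qquad \mathbb E[(r-z)^2\mid\text{edge}]\le25,\qquad |\mathbb E[r\mid\text{edge}]|\le\bar r. \tag{4}$$

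The edges are the states of a Markov chain. From an edge, the chain moves to an edge leaving its head, with probability proportional to mass. The normalized masses form its stationary distribution. When the graph is aperiodic, we obtain an instance as follows. Let $f=\sqrt\omega\,V/L\in[\sqrt\omega,2\sqrt\omega]$.

For $K=1$, take $\phi=f$ and $\theta^*=L/\sqrt\omega$.

For $K\ge6$, add three independent components to the state. The indices $j\in\{1,2,3\}$ and $l\in\{4,\dots,K\}$ each jump to a uniformly chosen *different* value at every step. The sign $\varsigma$ is uniform and redrawn at every step. With $\mathbf e_i$ the standard basis, take
$$\phi=\sqrt3f\,\mathbf e_j+\varsigma\sqrt{1-3f^2}\,\mathbf e_l,\qquad \theta^*=\frac{L}{\sqrt{3\omega}}(\mathbf e_1+\mathbf e_2+\mathbf e_3).$$
Here $3f^2\le12\omega\le1/2$. Consecutive feature vectors are orthonormal. The matrix $\Sigma$ is diagonal, with entries at least $\min\{\omega,1/(2(K-3))\}=\omega$.

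In both cases $\phi^\top\theta^*=V$ and $\xi=r-z$. By (4), $\theta^*$ is the TD fixed point and (1) holds. Moreover, $\|\theta^*\|^2=L^2/\omega$. The *mirror image* of the instance negates all rewards and attack values, and has fixed point $-\theta^*$.

**Step 2: The term $\epsilon\sigma^2$.** This step adapts the two-point argument of Maity and Mitra (2025a, Theorem 4). Take one loop at level $L=\sqrt\epsilon H$. Its reward is $\epsilon^{-1/2}$ with probability $\epsilon$, and zero otherwise. Its attack is $-\epsilon^{-1/2}$ with probability $1-\epsilon$, and zero otherwise.

The observed reward is symmetric, so the instance and its mirror image generate the same data distribution. For every estimator and every $T$, the average of the two mean-square errors is at least $\|\theta^*\|^2=\epsilon H^2/\omega$.

**Step 3: Reduction to the drift at the origin.** Set
$$\kappa=10^{-7},\qquad \mu=\kappa\min\{\epsilon\bar r,\sqrt{\epsilon_K}\},\qquad y_0=1/\mu .$$
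It remains to prove a floor of at least $\frac49\mu^2H^2/\omega$. By Step 2, we may assume $\mu\ge\sqrt\epsilon$. From now on, all templates have $L\ge\frac23\mu H$.

Let $h(\theta)=\mathbb E\,G(\theta,\phi,\phi',\tilde r)$. Suppose one of these instances, or its mirror image, satisfies
$$\langle\theta^*,h(0)\rangle\le0. \tag{5}$$

The line $\mathbb R\theta^*$ is invariant under $\dot\vartheta=h(\vartheta)$. This is trivial for $K=1$. For $K\ge6$, the data distribution is invariant under permuting the first three coordinates and under negating the remaining ones. Since $G$ is coordinate-free, $h$ commutes with these maps, and their common fixed space is $\mathbb R\theta^*$.

On that line, (5) and uniqueness of solutions imply $\langle\theta^*,\vartheta(\tau)\rangle\le0$ for all $\tau\ge0$. Lemma 1 and Fatou's lemma then give, for every $\tau$,
$$\liminf_{T\to\infty}\mathbb E\|\theta_T-\theta^*\|^2\ge\|\theta^*\|^2\ge\tfrac49\mu^2H^2/\omega,$$
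as required.

Assume, for a contradiction, that (5) never holds. Averaging over an instance and its mirror image shows that
$$\Pi:=\tfrac12\,\mathbb E\big\langle\theta^*,\ G(0,\phi,\phi',\tilde r)-G(0,\phi,\phi',-\tilde r)\big\rangle>0 \tag{6}$$
for every aperiodic template.

For periodic templates we still have $\Pi\ge0$. To see this, add a loop at a vertex of smallest level $V_{\min}$, with deterministic reward $V_{\min}/H$, and let its mass tend to zero. The loop preserves (4): its residual is zero, and
$$\mathbb EV^2/H\le\mathbb E[Vz]=\mathbb E[Vr]\le\bar r\,\mathbb EV$$
gives $V_{\min}/H\le\bar r$.

**Step 4: One feature.** Let $n$ be the smallest even integer that is at least $12\mu^2/\epsilon$. Then $n\le14\mu^2/\epsilon$, and the choice of $\mu$ gives
$$36n^2\le H,\qquad 6n\mu\le1,\qquad (2n+1)y_0\le\bar r .$$
Consider the cycle $0\to1\to\dots\to n\to0$. Put $\varrho_i=-1$ for $i<n$ and $\varrho_n=2n+1$. Extend this sequence periodically and let $v_i=\sum_{k\ge0}\gamma^k\varrho_{i+k}$. Every sum of consecutive terms $\varrho_i-1$ has absolute value at most $2n$. Summation by parts gives $|v_i-H|\le2n\le H/3$.

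We use two templates with levels proportional to $v_i$. Both have features $f_i=3\sqrt\omega\,v_i/(2H)$. Let $g_i(r)$ be the odd part in $r$ of $G(0,f_i,f_{i+1},r)$, with indices modulo $n+1$. Put
$$S=\sum_{i<n}g_i(y_0),\qquad D=g_n\big((2n+1)y_0\big).$$

*First template.* Use the cycle with equal masses, levels $y_0v_i$, rewards $y_0\varrho_i$, attack value zero and $L=\frac23y_0H$. Here $r=z$, so (4) holds. The inequality $\Pi\ge0$ says that $D\ge S$.

*Second template.* Use levels $\mu v_i$ and $L=\frac23\mu H$. Give each edge $i\to i+1$ with $i<n$ mass $1/n$. Give $n\to0$ mass $1+1/n$, and add an edge $0\to n$ of mass $1$. The masses balance and sum to at most $4$. The graph is aperiodic because $n$ is even.

On the first $n$ edges, the reward is $y_0$ with probability $q_0$. In all other cases it is zero. We choose $q_0$ to satisfy the first condition in (4). By flow balance,
$$0<\sum_{\text{edges}}\text{mass}\cdot Vz=\sum_{\text{edges}}\text{mass}\cdot\Big(\frac{V^2}H+\frac\gamma2(V-V')^2\Big)\le4\Big(\frac{16}9\mu^2H+8n^2\mu^2\Big)\le8\mu^2H .$$
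The corresponding sum for $Vr$ is at least $\frac23\mu Hq_0y_0$. Hence $0<q_0\le12\mu^2$. On each edge, $\mathbb Er^2\le12$, $|z|\le6n\mu\le1$ and $|\mathbb Er|\le12\mu$. So all of (4) holds.

With attack value zero, (6) gives $S>0$. Now use the attack value $-(2n+1)y_0$ on $n\to0$, and zero elsewhere. Then (6) gives
$$(1-\epsilon)\,q_0S/n>\epsilon(1+1/n)D\ge\epsilon S .$$
Thus $q_0>n\epsilon\ge12\mu^2$, a contradiction. This proves part 1.

**Step 5: Three constraints for $K\ge6$.** For orthonormal $\phi,\phi'$, the vector $G(0,\phi,\phi',r)$ is fixed by every orthogonal map that fixes both features. It therefore lies in their span. Orthogonal maps act transitively on orthonormal pairs, so its two coefficients depend only on $r$. Hence there are odd functions $\psi,\chi$ such that, for every template,
$$\Pi=\mathbb E\Big[\psi(\tilde r)\frac{V+V'}2+\chi(\tilde r)\frac{V-V'}2\Big].$$
Put $y_k=2^ky_0$ and $p_k=\psi(y_k)/y_k$.

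*(a) A loop.* Take level $L=\mu H$ and attack value $-y$. Let the reward be $y_0$ with probability $\mu^2$, and zero otherwise. Then (6) reads
$$\epsilon\,\psi(y)<(1-\epsilon)\mu p_0\qquad\text{for all }y. \tag{7}$$
Taking $y=0$ shows that $p_0>0$.

*(b) A two-cycle.* Take levels $\mu H\pm Z$, where $Z=\min\{1,\mu\sqrt H/3\}$, and take $L=\frac23\mu H$. Fix a real $y$ with $|y|\ge y_0$. On the edge leaving $\mu H\pm Z$, the attack value is $\pm y$. The reward there is $y_0$ with probability $q_0$, is $\pm y$ with probability $y^{-2}$, and is zero otherwise.

On these edges $z=\mu\pm(1+\gamma)Z$. The first condition in (4) determines $q_0$:
$$q_0y_0=\mu+\frac{(1+\gamma)Z^2-Z/y}{\mu H}\in[0,2\mu].$$
The two probabilities sum to at most $3\mu^2<1$. On each edge, $\mathbb Er^2\le3$, $|z|\le3$ and $|\mathbb Er|\le3\mu$, so (4) holds. By oddness,
$$0\le\Pi=(1-\epsilon)q_0\psi(y_0)\mu H+\big((1-\epsilon)y^{-2}+\epsilon\big)\chi(y)Z .$$
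Applying this to both $y$ and $-y$ gives
$$|\chi(y)|\le\frac{2\mu^2Hp_0}{Z(\epsilon+y^{-2})}\qquad\text{for }y\ge y_0. \tag{8}$$

*(c) A noiseless cycle.* Let $y=y_k$. Let $a\in(0,1/3]$ be rational, and suppose
$$a^2H\ge3,\qquad ay\ge\mu,\qquad 2y\le\bar r. \tag{9}$$
With $q=(1+a)/3$, define the periodic sequences
$$r_i=-y+3y\big(\lfloor(i+1)q\rfloor-\lfloor iq\rfloor\big),\qquad V_i=\sum_{m\ge0}\gamma^mr_{i+m}.$$
The reward equals $2y$ with frequency $q$ and $-y$ otherwise, so its mean is $ay$. Every sum of consecutive terms $r_i-ay$ has absolute value at most $3y$. Summation by parts gives
$$|V_i-ayH|\le3y\le a\cdot ayH .$$
One period, with attack value zero, is therefore a template with $r=z$ and $L=\frac23ayH\ge\frac23\mu H$.

Let $\bar V_+$ and $\bar V_-$ be the averages of $(V+V')/2$ over edges with reward $2y$ and $-y$, respectively. Both lie in $[(1-a)ayH,(1+a)ayH]$. Put $\chi_*=\max\{|\chi(y)|,|\chi(2y)|\}$. Since $|V-V'|/2\le3y$, the inequality $\Pi\ge0$ implies
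$$2q\bar V_+\,p_{k+1}\ge(1-q)\bar V_-\,p_k-3\chi_* .$$
We have
$$\frac{(1-q)\bar V_-}{2q\bar V_+}\ge\frac{2-a}{2+2a}\cdot\frac{1-a}{1+a}\ge1-4a,\qquad 2q\bar V_+\ge\frac{ayH}2 .$$
If $p_k\ge0$, bounding $\chi_*$ by (8) now gives
$$p_{k+1}\ge(1-4a)p_k-\frac{48\mu^2}{aZ(\epsilon y_k+1/y_k)}\,p_0. \tag{10}$$

**Step 6: Summing over scales.** Let $N$ be the first index with $y_N\ge2\mu/\epsilon$. Define
$$b_k=\min\big\{\sqrt\epsilon\,y_k,\ 1/(\sqrt\epsilon\,y_k)\big\}.$$
Summing two geometric series gives $\sum_k\sqrt{b_k}\le2/(1-2^{-1/2})<7$.

For each $k<N$, choose a rational $a\in[\sqrt{\kappa b_k},2\sqrt{\kappa b_k}]$. We check (9). Since $1/\mu\le y_k<2\mu/\epsilon$, we have $b_k\ge\sqrt\epsilon/(2\mu)$. Using $\sqrt\epsilon\le\mu\le\kappa\min\{\epsilon\bar r,\epsilon^{1/4},\sqrt{\epsilon H}\}$,
$$a^2H\ge\frac{\mu}{2\kappa\sqrt\epsilon}\ge3,\qquad a^2y_k^2\ge\frac{\kappa\sqrt\epsilon}{2\mu^3}\ge\frac1{2\kappa\mu}\ge\mu^2,\qquad 2y_k\le\frac{4\mu}\epsilon\le\bar r .$$

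The same bounds on $\mu$ give $\mu^2/(Z\sqrt\epsilon)\le3\kappa$. Also, $\epsilon y_k+1/y_k\ge\sqrt\epsilon/b_k$. So whenever $p_k\ge0$, inequality (10) yields
$$p_{k+1}\ge\big(1-8\sqrt{\kappa b_k}\big)p_k-144\sqrt{\kappa b_k}\,p_0,$$
and hence
$$\min\{p_{k+1},p_0\}\ge\min\{p_k,p_0\}-152\sqrt{\kappa b_k}\,p_0 .$$
Since $152\cdot7\sqrt\kappa<1/2$, induction gives $p_k\ge p_0/2$ for all $k\le N$. But then
$$\epsilon\,\psi(y_N)=\epsilon y_Np_N\ge\mu p_0,$$
which contradicts (7). This proves part 2. ∎

**Remark (Rules that are not coordinate-free).** Let $K\ge6$, and let $G$ be continuous in the features. The average $\int U^\top G(0,U\phi,U\phi',r)\,dU$ under Haar measure is coordinate-free. Steps 2–6 give an instance with $\|\theta^*\|^2\ge c_0\mathcal E_K$ on which this average satisfies (5). In Step 2, this is because the two mirror images have the same $h(0)$. Therefore $G$ itself satisfies (5) on some rotation of that instance.

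## Appendix D: Performance of `Centered-TD`: Proof of Theorem 3

For fixed $\tau$, all iterates and all $\hat r_t$ are bounded by a deterministic constant. Put $z_t=x_t^\top(w_t-\theta^*)$ and $\ell_t=(|z_t|-3c)_+$. We write $\eta_t$ for nonnegative terms whose mean square is $O(1/T)$, uniformly over the times considered.

**Step 1: The clipping center is rarely far off.** Given $\mathcal F_t$, with probability at least $1-5\epsilon$ the step is clean and $|\xi_t|\le c/2$. On this event $d_t=\xi_t-z_t$, so $z_t\zeta_c(d_t)\le0$. If also $|z_t|>3c$, then $z_t\zeta_c(d_t)\le-0.6|z_t|$. Hence
$$\mathbb E[z_t\zeta_c(d_t)\mid\mathcal F_t]\le-\ell_t/2+5\epsilon|z_t| .$$
Clipping is 1-Lipschitz and bounded by $c$, so
$$\mathbb E[z_t[d_t]_c\mid\mathcal F_t]\le-z_t[z_t]_c+(\sigma+2\epsilon c)|z_t| .$$
Since $7\sigma\le c$, these bounds combine to give
$$\mathbb E\big[z_t\big(\sqrt\epsilon[d_t]_c+c\zeta_c(d_t)\big)\mid\mathcal F_t\big]\le-\frac c2\ell_t+\sqrt\epsilon\big(7\sigma|z_t|-z_t[z_t]_c\big)\le-\frac c2\ell_t+13\sqrt\epsilon\,\sigma^2 .$$

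Let $\tau_1=1+\|\theta^*\|^2/(c\epsilon\sigma)$ and $t_1=\lceil\tau_1/\alpha\rceil$. Sum the recursion for $\|w_t-\theta^*\|^2$, whose martingale differences are bounded. For $t_1\le t\le T$,
$$\frac1t\sum_{k<t}\ell_k\le26\epsilon\sigma+\frac{\|\theta^*\|^2}{c\alpha t}+\eta_t\le27\epsilon\sigma+\eta_t. \tag{11}$$

**Step 2: The estimate $\hat b_t$.** On a clean step, $|\hat r_t-r_t|\le(|\xi_t|-c)_++\ell_t$. On a corrupted step, $|\hat r_t-R(s_t)|\le|z_t|+\sigma+4c\le8c+\ell_t$. Therefore
$$\big|\mathbb E[\hat r_t\mid\mathcal F_t]-R(s_t)\big|\le9\sqrt\epsilon\,\sigma+\ell_t .$$

Split $\hat b_t-\bar b$ into the average of these biases times $\phi_k$, a martingale average, and $\frac1t\sum_{k<t}\phi_kR(s_k)-\bar b$. The last two parts have mean square $O(1/T)$ for $t\ge t_1$.

To bound the first part, let $\hat\pi_t$ be the empirical state distribution, so $\mathbb E\|\hat\pi_t-\pi\|_1^2=O(1/T)$. Every $q$ with $\|q\|_\Sigma=1$ satisfies $|q^\top\phi_k|\le\omega^{-1/2}$ and
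$$\frac1t\sum_{k<t}|q^\top\phi_k|\le1+\omega^{-1/2}\|\hat\pi_t-\pi\|_1 .$$
Together with (11) and $\epsilon\le\omega/200$, this gives
$$\|\Sigma^{-1/2}(\hat b_t-\bar b)\|\le9\sqrt\epsilon\,\sigma+\frac{27\epsilon\sigma}{\sqrt\omega}+\eta_t\le11\sqrt\epsilon\,\sigma+\eta_t .$$

**Step 3: The main iterate.** Apply Lemma 2 from time $t_1$, with
$$F(e,X)=\langle e,\ \bar b-\phi x^\top(\theta^*+e)\rangle+11\sqrt\epsilon\,\sigma\|e\|_\Sigma .$$
By (2), $\bar F(e)\le-\|e\|_\Sigma^2/H+11\sqrt\epsilon\,\sigma\|e\|_\Sigma$. This is at most $-12\epsilon\sigma^2H$ whenever $\|e\|\ge\Delta:=12\sqrt\epsilon\,\sigma H/\sqrt\omega$.

For $\alpha\le1$, the error $\|\theta_{t_1}-\theta^*\|$ has a deterministic bound that depends on $\tau_1$ but not on $\tau$. The last hypothesis of Lemma 2 thus holds for all large $\tau$, and
$$\mathbb E\|\theta_T-\theta^*\|^2\le2\Delta^2+O(1/T)=288\,\frac{\epsilon\sigma^2H^2}{\omega}+O(1/T).\qquad∎$$
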